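\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\J}{\mathbb J}
\newcommand{\Sp}{\mathbb S^{d-1}}
\newcommand{\Hy}{\mathcal H_{\ell,n,\phi_K}}
\newcommand{\br}[1]{\langle #1\rangle}

\begin{document}

\title{A short proof of the learning rate for deterministically assigned hidden parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Once its hidden parameters are fixed, a shallow sigmoidal network is trained by linear least squares. Fang, Lin and Xu placed the inner weights at minimal Riesz energy points and the thresholds on a uniform grid. Their main theorem gives the minimax rate over Sobolev classes, up to a logarithm. Its proof, like later proofs of related approximation bounds, depends on orthogonal expansions or exact cubature on the sphere. We give a short, self-contained proof that uses neither. It constructs no approximant, and estimates the Fourier transform of the residual of the best approximation instead. The proof covers every bounded sigmoid, the whole range of smoothness and every Riesz exponent allowed by the scheme, and it loses no logarithm. As in the original argument, the inputs lie in the ball whose projections are covered by the thresholds. We show that this normalization cannot be omitted.
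\end{abstract}

\section{Introduction}

A three-layer feed-forward neural network (FNN) depends linearly on its outer weights and nonlinearly on its hidden parameters, namely the inner weights and thresholds. If the hidden parameters are chosen before the samples are seen, training becomes a linear problem. One would like to know that this saving costs nothing in accuracy.

Fang, Lin and Xu \cite{FLX} studied this question for a scheme that they named \emph{learning through deterministic assignment of hidden parameters} (LtDaHP). Their Theorem 1 bounds its expected squared error by a multiple of $m^{-2r/(2r+d)}\log m$, where $m$ is the sample size, $d$ is the dimension and $r\le(d+1)/2$ is the smoothness. The difficult part is an approximation estimate: about $\ell^{d-1}$ prescribed directions, each with $\ell$ thresholds, must give an $L^2$ error of order $\ell^{-r}$.

The known proofs of such estimates build an approximant. The one in \cite{FLX} follows Petrushev \cite{Pet}, who extended the planar results of \cite{DOP}. It needs Gegenbauer polynomials, spherical harmonics, an orthonormal basis and a reproducing kernel on the ball, positive cubature, and a lemma that makes univariate errors orthogonal to polynomials. The closest recent work is that of Li, Mao and Xu \cite{LiMaoXu}. They extend Petrushev's theorem to all quasi-uniform directions by means of positive cubature and a high-frequency synthesis estimate. Liu, Mao and Xu \cite{LiuMaoXu} use spherical harmonic expansions to treat scattered parameters for ReLU$^k$, including the Heaviside function. Fourier and Radon representations appear in \cite{MSX} for parameters that depend on the target, and in \cite{FuWang,BiDeng} for fixed parameters and particular smooth activations. The last two papers again discretize the directions by exact cubature.

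In this paper we argue on the dual side. The residual of the best approximation is orthogonal to every neuron, and we show directly that such a function has a small negative Sobolev norm. This takes about a page. The tools are Plancherel's theorem, Young's convolution inequality and the mean value inequality, and the only property required of the directions is that they leave no large hole on the sphere.

We also prove the other ingredients, so that the proof can be read without consulting any of these papers. The absence of large holes is due to Hardin, Saff and Whitehouse \cite{HSW} for Riesz exponents $\tau>d-1$. Our argument includes $\tau=d-1$, which the scheme permits and for which we know of no earlier proof. The statistical step is the leave-one-out argument of Mourtada, Va\v{s}kevi\v{c}ius and Zhivotovskiy \cite{MVZ}, and the removal of the logarithm is owed to them.

Section II describes the idea of the proof and recalls the scheme. Section III states the theorem and compares it with the statement in \cite{FLX}. Section IV concludes, and the Appendix contains the complete proof.

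\section{The LtDaHP Estimator}

In this section we explain why a dual argument is natural and then define the estimator.

\subsection{Motivations}

A function $u$ is orthogonal to all ridge functions with direction $\alpha$ exactly when its Fourier transform $\hat u$ vanishes on the line $\R\alpha$. If $u$ is orthogonal only to $\ell$ sigmoids with that direction, then $\hat u$ is still small on the line in a weighted sense. When $u$ has bounded support, $\hat u$ varies slowly at unit scale. Lines at angular spacing $1/\ell$ therefore behave in two ways. At frequencies below a small multiple of $\ell$, they are dense enough to control $\hat u$. At higher frequencies, they are sparse enough to be controlled by $\hat u$. These two facts give the approximation estimate.

The link between ridge functions and projections comes from tomography \cite{LS}. So does the principle that a function invisible to a well-spread set of Radon data is small in a weaker norm \cite{Nat}. Our treatment of $\hat u$ borrows the local maximal functions of Plancherel--P\'olya and Peetre \cite[Chap.~1]{Tri}, and the absorption of a gradient term used in irregular sampling \cite{Gro}.

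\subsection{Minimal Riesz energy points}

Let $d\ge2$ and let $\Sp$ be the unit sphere of $\R^d$. Distances, including the radii of spherical caps, are Euclidean. Distinct points $\alpha_1,\dots,\alpha_n\in\Sp$ are \emph{minimal $\tau$-energy points} if they minimize
$$
\sum_{i\ne j}|\alpha_i-\alpha_j|^{-\tau}
$$
among all configurations of $n$ points. The scheme allows any $\tau\ge d-1$.

\subsection{The scheme}

Put $\B=\{x\in\R^d:|x|\le1/2\}$ and $\J=[-1/2,1/2]$. The samples $\mathbf z=(x_i,y_i)_{i=1}^m$ lie in $\B\times[-M,M]$. Let $\phi$ be a bounded measurable sigmoid, so that $\phi(t)\to0$ as $t\to-\infty$ and $\phi(t)\to1$ as $t\to\infty$, and write $\phi_K(t)=\phi(Kt)$. The first stage takes minimal $\tau$-energy points $\alpha_j$ and the thresholds $b_k=-1/2+k/\ell$, and forms
$$
\Hy=\operatorname{span}\{\phi_K(\alpha_j\cdot x-b_k):1\le j\le n,\ 1\le k\le\ell\}.
$$
The second stage selects, by any measurable rule,
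$$
f_{\mathbf z}\in\arg\min_{f\in\Hy}\sum_{i=1}^m(f(x_i)-y_i)^2 .
$$
The estimator is the truncation $\pi_Mf_{\mathbf z}=\max\{-M,\min\{M,f_{\mathbf z}\}\}$.

\section{Theoretical Assessment}

We first fix the statistical setting. We then state the theorem and comment on its hypotheses.

\subsection{The learning framework}

The samples are independent with common law $\rho$. Let $\rho_X$ be the law of the input, $\|\cdot\|_\rho$ the norm of $L^2(\rho_X)$, and $f_\rho(x)=\mathbf E(y\mid x)$ the regression function. The distortion $D_{\rho_X}$ is the least constant such that $\|f\|_\rho\le D_{\rho_X}\|f\|_{L^2(\B)}$ for all $f$. Taking $f=1$ shows that $D_{\rho_X}\ge|\B|^{-1/2}\ge1$. The uniform law has the least possible distortion, $|\B|^{-1/2}$.

For functions on $\R^d$ and $s\in\R$ we write
$$
\hat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx,\qquad \br\xi=(1+|\xi|^2)^{1/2},\qquad
\|f\|_{s}^2=(2\pi)^{-d}\int\br\xi^{2s}|\hat f(\xi)|^2d\xi .
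$$
Thus $\|\cdot\|_0$ is the $L^2$ norm. The Sobolev class $W_2^r$ consists of the restrictions to $\B$ of real functions with $\|f\|_r\le1$. For integer $r$, the extension theorem shows that this is the unit ball of the classical Sobolev space in an equivalent norm.

Given $m$ and $r$, choose $L>0$ such that
\begin{equation}\label{eq:L}
|\phi(t)-1|<m^{-\frac2{2r+d}}\quad(t\ge L),\qquad |\phi(t)|<m^{-\frac2{2r+d}}\quad(t\le-L).
\end{equation}

\subsection{An optimal generalization bound}

The following is Theorem 1 of \cite{FLX}, without the factor $\log m$ in the upper bound.

\begin{theorem}\label{thm}
Let $d\ge2$, $0<r\le\frac{d+1}2$, $\tau\ge d-1$, $m\ge1$ and $c_0\ge1$, and let $\phi$ be a bounded measurable sigmoid. Suppose that
$$
\ell=\lfloor m^{\frac1{2r+d}}\rfloor,\qquad c_0^{-1}\ell^{d-1}\le n\le c_0\ell^{d-1},\qquad K\ge\ell L .
$$
There are $C_1,C_2>0$, depending only on $d,r,M,\|\phi\|_\infty$ and $c_0$, such that for every $D\ge|\B|^{-1/2}$,
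\begin{equation}\label{eq:main}
C_1m^{-\frac{2r}{2r+d}}\le\sup_{\rho:\ f_\rho\in W_2^r,\ D_{\rho_X}\le D}\mathbf E\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le C_2D^2m^{-\frac{2r}{2r+d}} .
\end{equation}
If the supremum is restricted to one marginal $\rho_X$ of distortion $D$, then (\ref{eq:main}) holds with $C_1D^{-2}$ in place of $C_1$. The lower bounds hold for every estimator.
\end{theorem}

The proof is in the Appendix and does not use the remarks below.

\subsection{Remarks}

\subsubsection{On the supremum}
A bound on the Sobolev norm is implicit in \cite{FLX}. We have taken it to be $1$; other values follow by rescaling $y$. The lower bound there is quoted from \cite[Thm.~3.2]{GKKW}, which concerns uniform inputs, and (\ref{eq:main}) is written accordingly. For an arbitrary fixed marginal, the lower constant has to depend on that marginal. To see this, let $r>d/2$, let $\phi$ be the Heaviside function, and let $\rho_X$ be uniform on a ball on which $\Hy$ reduces to the constants. The class $W_2^r$ is equicontinuous, so if the ball is small enough, Lemma \ref{lem:loo} bounds the error by $9M^2/m$.

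\subsubsection{On two borderline cases}
The cubature lemma in \cite{FLX} is stated for $\tau\ge d$, although the scheme allows $\tau\ge d-1$. Proposition \ref{prop:cover} handles the whole range, with a constant independent of $\tau$. In addition, the network has no constant term and no threshold at $-1/2$. For the Heaviside function, every univariate combination vanishes on $[-1/2,b_1)$, so a first-order Jackson estimate on $\J$ is not available. Step 1 in the proof of Proposition \ref{prop:approx} deals with this by using several directions together.

\subsubsection{On the radius of the input ball}
The statement in \cite{FLX} places the inputs in the unit ball. The proof there works on the ball of radius $1/2$ and then rescales. The thresholds must be rescaled as well. With thresholds $2b_k$, Theorem \ref{thm} holds on the unit ball, by the substitution $x\mapsto x/2$. With the unit ball and the unscaled thresholds $b_k$, the assertion is false, as we now show. Constants in this example may depend on $M$ and on the function $u$ below.

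Let $\phi$ be the Heaviside function. Take a real, even, nonzero $g\in C_c^\infty(\{1/2<|t|<1\})$ with integral zero, and define $u$ by $\hat u(\xi)=\int g(t)\cos(t|\xi|)dt$. This transform decreases rapidly, and it has an entire extension bounded by $Ce^{|\operatorname{Im}\xi|}$. By the Paley--Wiener theorem, $u$ is smooth and supported in the unit ball. Its integral over any hyperplane $\alpha\cdot x=b$ is $g(b)$. Since $\int_b^\infty g=0$ for $b\in\J$, the function $u$ is orthogonal to every neuron. This is the familiar nonuniqueness of interior tomography \cite{Nat}.

Truncation does not repair the rate. Let $d=2$ and $r=3/2$, and scale $u$ so that $\|u\|_r\le1$ and $|u|\le M/2$. Let $n\in\{\ell,\ell+1\}$ be odd, and let the $\alpha_j$ form a regular polygon, which minimizes the energy \cite[Chap.~2]{BHS}. Take any $v\in\Hy$, with coefficients $a_{jk}$. On the unit disc, put $e=\int(\pi_Mv-u)^2$ and $F=\{|v|>M\}$. Then $|F|\le4e/M^2$. There are two cases.

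If all $|a_{jk}|\le2M$, then $|v|\le C\ell^2$, and
$$
\|u\|_0^2=\int u(u-v)\le\|u\|_0\sqrt e+C\ell^2|F|.
$$
This forces $e\ge c\ell^{-2}$.

If some $|a_{jk}|>2M$, consider the central unit segment of the line $\alpha_j\cdot x=b_k$, and let $0<\eta<1/(4\ell)$. The lines belonging to any other direction meet this line at an angle $\gamma$ with $\sin\gamma\ge2/n$. Their $\eta$-neighborhoods cover a length at most $(\ell\sin\gamma+2)\,2\eta/\sin\gamma\le C\eta\ell$ of the segment. Hence, for $\eta=c\ell^{-2}$ with $c$ small, at least half of the segment is farther than $\eta$ from all other lines. At those points $x$ we have $v(x+t\alpha_j)-v(x-t\alpha_j)=a_{jk}$ for $0<t<\eta$. Thus $|F|\ge\eta/2$, and again $e\ge c\ell^{-2}$.

For uniform inputs and $y=u(x)$, the error is therefore at least $cm^{-2/5}$ for every sample. This contradicts a bound of order $m^{-3/5}\log m$.

\section{Conclusions}

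The upper bound for LtDaHP follows from three independent facts.
\begin{itemize}
\item If the directions form an $O(1/\ell)$-net, every $u\in L^2(\B)$ orthogonal to the neurons satisfies $\|u\|_{-r}\le C\ell^{-r}\|u\|_0$. This replaces the polynomial and cubature constructions.
\item Minimal energy points form such a net, since otherwise moving one point into a hole would lower the energy.
\item Truncated least squares in dimension $N$ adds at most $8M^2N/(m+1)$ to the squared approximation error \cite{MVZ}.
\end{itemize}

\begin{remark}
The dual argument gives no formula or bound for the outer weights. Theorem \ref{thm} needs neither. When such bounds matter, the constructions in \cite{LiuMaoXu,FuWang,BiDeng} supply them for the activations treated there.
\end{remark}

\section*{Appendix: Proof of Theorem 1}

The proof has four parts. Part A bounds the approximation error for any net of directions, and Part B shows that minimal energy points form a net. Part C treats truncated least squares. Part D combines these results and proves the lower bound. The letters $c$ and $C$ denote positive constants that may change from line to line.

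\subsection{Approximation error through the residual}

\begin{proposition}\label{prop:approx}
Let $r,\phi,\ell,K$ be as in Theorem \ref{thm}, and let $A\ge2$. Let $\alpha_1,\dots,\alpha_n\in\Sp$ be any points such that each point of $\Sp$ is within $A/\ell$ of one of them. Then, for every real $f$ with $\|f\|_r<\infty$,
$$
\inf_{v\in\Hy}\|f-v\|_{L^2(\B)}\le C\ell^{-r}\|f\|_r,
$$
where $C$ depends only on $d,r,A$ and $\|\phi\|_\infty$.
\end{proposition}

We prove this after two lemmas. The first is the only place where the shape of the sigmoid matters.

\begin{lemma}\label{lem:one}
Let $g\in L^2(\J)$ be orthogonal to $\phi_K(\cdot-b_k)$ for $1\le k\le\ell$, and put $G(b)=\int_b^{1/2}g$. Then $\|G\|_{L^2(\J)}\le C\ell^{-1}\|g\|_{L^2(\J)}$.
\end{lemma}

\begin{IEEEproof}
Given $b\in\J$, choose $k\in\{1,\dots,\ell\}$ with $|b-b_k|\le1/\ell$. Then
$$
G(b)=\int_\J g(t)\left[\mathbf 1_{t>b}-\phi_K(t-b_k)\right]dt .
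$$
The bracket has modulus at most $1+\|\phi\|_\infty$. If $|t-b|>2/\ell$, then $t-b_k$ has the sign of $t-b$ and $K|t-b_k|\ge L$, so the modulus is at most $\ell^{-2}$ by (\ref{eq:L}). Hence $|G|$ is bounded on $\J$ by the convolution of $|g|$ with $C\mathbf 1_{[-2/\ell,2/\ell]}+\ell^{-2}\mathbf 1_{[-1,1]}$. This kernel has integral at most $C/\ell$, and Young's inequality applies.
\end{IEEEproof}

\begin{lemma}\label{lem:max}
Let $u\in L^2(\R^d)$ vanish outside $\B$, and put
$$
U(\xi)=\sup_{|\eta-\xi|\le1}\left(|\hat u(\eta)|+|\nabla\hat u(\eta)|\right).
$$
For $s\ge0$ we have $\int U(\xi)^2\br\xi^{-2s}d\xi\le C\|u\|_{-s}^2$, with $C$ depending only on $d$ and $s$.
\end{lemma}

\begin{IEEEproof}
Fix $\chi\in C_c^\infty(\R^d)$ equal to $1$ on $\B$. Then $\hat u=(2\pi)^{-d}\hat u*\hat\chi$. Since $\hat\chi$ is a Schwartz function, $U\le C|\hat u|*\br\cdot^{-s-d-1}$. The inequality $\br\eta\le2\br\xi\br{\xi-\eta}$ now gives
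$$
\br\cdot^{-s}U\le C\left(\br\cdot^{-s}|\hat u|\right)*\br\cdot^{-d-1}.
$$
The last kernel is integrable, and Young's inequality applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition \ref{prop:approx}]
Let $u$ be $f$ minus its orthogonal projection onto $\Hy$ in $L^2(\B)$, extended by zero outside $\B$. Put $s=(d+1)/2$. It suffices to show that
\begin{equation}\label{eq:goal}
\|u\|_{-s}\le C\ell^{-s}\|u\|_0 .
\end{equation}
Indeed, since $r\le s$, the Cauchy--Schwarz and H\"older inequalities then give
$$
\|u\|_0^2=\int fu\le\|f\|_r\|u\|_{-r}\le\|f\|_r\|u\|_{-s}^{r/s}\|u\|_0^{1-r/s}\le C\ell^{-r}\|f\|_r\|u\|_0 .
$$

We shall fix a small $\varepsilon\in(0,1/(2A)]$, depending only on $d,A$ and $\|\phi\|_\infty$. Until then, constants do not depend on $\varepsilon$. We may assume that $\ell\ge1/\varepsilon$, since (\ref{eq:goal}) is trivial for bounded $\ell$. Then $\delta:=A/\ell\le1/2$.

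Keep a maximal subset of the $\alpha_j$ with mutual distances at least $\delta$, and let $j$ range over this subset only. Partition $\Sp$ into cells $S_j$ by assigning each point to a nearest $\alpha_j$. The cell $S_j$ contains the open cap of radius $\delta/2$ about $\alpha_j$ and lies in the cap of radius $2\delta$, so its area is comparable to $\ell^{1-d}$. Every hemisphere contains at least a fixed proportion of the $\alpha_j$. This is because the cells that meet the cap of radius $1/4$ about its pole have their centers within $5/4<\sqrt2$ of that pole.

We estimate $\|u\|_{-s}$ through the quantity
$$
R=\sum_j\int_\R|\hat u(t\alpha_j)|^2\br t^{-2}dt .
$$

\emph{Step 1: orthogonality.} Let $g_j(b)$ be the integral of $u$ over the hyperplane $\alpha_j\cdot x=b$. Then $g_j\in L^2(\J)$, and Fubini's theorem gives $\int u(x)p(\alpha_j\cdot x)dx=\int_\J g_jp$ for bounded $p$. In particular $\hat g_j(t)=\hat u(t\alpha_j)$, so $R<\infty$, and Lemma \ref{lem:one} applies to $g_j$. Let $G_j$ be the function in that lemma, extended by zero outside $\J$. With $\mu=\int u$ and $\beta=\int xu(x)dx$, integration by parts gives
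$$
\hat g_j(t)=\mu e^{it/2}-it\,\hat G_j(t),\qquad \int_\J G_j=\frac\mu2+\alpha_j\cdot\beta .
$$
By the first identity and Plancherel's theorem, $R\le C\sum_j(\mu^2+\|G_j\|_{L^2}^2)$. By the second, $|\mu|\le2\|G_j\|_{L^2}$ whenever $\alpha_j\cdot(\mu\beta)\ge0$. This condition holds on a hemisphere, and hence for a fixed proportion of the indices. Thus $R\le C\sum_j\|G_j\|_{L^2}^2$, and Lemma \ref{lem:one} yields
\begin{equation}\label{eq:one}
R\le C\ell^{-2}\sum_j\int_\R|\hat u(t\alpha_j)|^2dt .
\end{equation}

\emph{Step 2: the lines are sparse at high frequencies.} If $|t|>\varepsilon\ell$, the cap of radius $\varepsilon/|t|<\delta/2$ about $\alpha_j$ lies in $S_j$. For $\theta$ in this cap, $|\hat u(t\alpha_j)|\le U(t\theta)$. Averaging over the cap gives
$$
|\hat u(t\alpha_j)|^2\le C\varepsilon^{1-d}|t|^{d-1}\int_{S_j}U(t\theta)^2d\theta .
$$
By polar coordinates and Lemma \ref{lem:max} with exponent $0$, the range $|t|>\varepsilon\ell$ contributes at most $C\varepsilon^{1-d}\|u\|_0^2$ to the sum in (\ref{eq:one}). The range $|t|\le\varepsilon\ell$ contributes at most $2\varepsilon^2\ell^2R$, since $\br t^2\le2\varepsilon^2\ell^2$ there. Therefore
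\begin{equation}\label{eq:two}
R\le C\varepsilon^2R+C\varepsilon^{1-d}\ell^{-2}\|u\|_0^2 .
\end{equation}

\emph{Step 3: the lines are dense at low frequencies.} If $0\le t\le\varepsilon\ell$ and $\theta\in S_j$, then $|t\theta-t\alpha_j|\le2A\varepsilon\le1$. The mean value inequality gives
$$
|\hat u(t\theta)|^2\le2|\hat u(t\alpha_j)|^2+C\varepsilon^2U(t\theta)^2 .
$$
Multiply by $t^{d-1}\br t^{-2s}$, integrate over these $t$ and $\theta$, and sum over $j$. For the first term on the right use $t^{d-1}\br t^{-2s}\le\br t^{-2}$, and for the second use Lemma \ref{lem:max}. After adding the trivial bound for the frequencies $|\xi|>\varepsilon\ell$, we obtain
\begin{equation}\label{eq:three}
\|u\|_{-s}^2\le C\ell^{1-d}R+C\varepsilon^2\|u\|_{-s}^2+(\varepsilon\ell)^{-d-1}\|u\|_0^2 .
\end{equation}

Now fix $\varepsilon$ so that $C\varepsilon^2\le1/2$ in both (\ref{eq:two}) and (\ref{eq:three}). The former gives $R\le C\ell^{-2}\|u\|_0^2$. The latter then gives $\|u\|_{-s}^2\le C\ell^{-d-1}\|u\|_0^2$, which is (\ref{eq:goal}).
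\end{IEEEproof}

\subsection{Covering radius of minimal energy points}

As in \cite{HSW}, we use the fact that moving a point into a hole cannot lower the energy. To reach $\tau=d-1$, we average this fact over the densest cap centered at the hole.

\begin{proposition}\label{prop:cover}
Let $\alpha_1,\dots,\alpha_n$ be minimal $\tau$-energy points with $\tau\ge d-1$. Every $\theta\in\Sp$ is within $Cn^{-1/(d-1)}$ of some $\alpha_j$, where $C$ depends only on $d$.
\end{proposition}

\begin{IEEEproof}
Put $p=d-1$. Let $\sigma$ be the normalized surface measure and $V(t)$ the measure of a cap of radius $t$. We have $V'(t)=ct^{p-1}(1-t^2/4)^{p/2-1}$ on $(0,2)$ and $V(t)=1$ for $t\ge2$. Hence $V(t)$ is comparable to $\min\{t^p,1\}$, and
\begin{equation}\label{eq:cap}
V(a+t)\le\big(1+C\sqrt{t/a}\big)V(a),\qquad 0<t\le a\le2 .
\end{equation}

Define $\psi(|x|)=|\B\cap(\B+x)|/|\B|$. This function is Lipschitz and nonincreasing, with $\psi(0)=1$, $\psi(1/2)>0$ and $\psi=0$ on $[1,\infty)$. The kernel $k_t(x,y)=\psi(|x-y|/t)$ is positive semidefinite, since it is a multiple of the inner product of the indicators of $x+t\B$ and $y+t\B$. Its mean $w(t)=\int k_t(x,y)d\sigma(y)$ is the same for all $x\in\Sp$, and $\psi(1/2)V(t/2)\le w(t)\le V(t)$. By scaling,
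\begin{equation}\label{eq:scale}
\int_0^\infty k_t(x,y)t^{-\tau-1}dt=c_\tau|x-y|^{-\tau},\qquad 0<c_\tau<\infty .
\end{equation}

Let $h=\min_j|\theta-\alpha_j|$, which we may assume positive, and let $q(t)=\#\{j:|\theta-\alpha_j|\le t\}$. The ratio $q(t)/V(t)$ attains its maximum $\lambda\ge n$ at some $a\in[h,2]$. Put $I=\{i:|\theta-\alpha_i|\le a\}$, so that $|I|=\lambda V(a)$, and define
$$
P(t)=\frac1{|I|}\sum_{i\in I}\sum_{j\ne i}k_t(\alpha_i,\alpha_j),\qquad Q(t)=\sum_jk_t(\theta,\alpha_j),
$$
where $j$ runs over $1,\dots,n$. By minimality, $\sum_{j\ne i}|\alpha_i-\alpha_j|^{-\tau}\le\sum_j|\theta-\alpha_j|^{-\tau}$ for each $i$. Averaging over $I$ and using (\ref{eq:scale}), we get
\begin{equation}\label{eq:min}
\int_0^\infty(P(t)-Q(t))\,(h/t)^{\tau-p}\,t^{-p-1}dt\le0 .
\end{equation}

We next bound $P-Q$ from below. Since $q\le\lambda V$,
$$
Q(t)=\int_0^1q(tv)|\psi'(v)|dv\le\lambda\int_0^1V(tv)|\psi'(v)|dv=\lambda w(t).
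$$
Apply the Cauchy--Schwarz inequality for $k_t$ to the measure $\sum_{i\in I}\delta_{\alpha_i}$ and to the restriction of $\sigma$ to the cap of radius $a+t$ about $\theta$. Their inner product is $|I|w(t)$. Their squared norms are at most $|I|(P(t)+1)$ and $w(t)V(a+t)$, respectively. Hence
$$
P(t)+1\ge\lambda w(t)\,V(a)/V(a+t).
$$
We use these two bounds, with (\ref{eq:cap}), for $t\le a$. For $t>a$, at most $q(t)\le C\lambda t^p$ indices contribute to $Q(t)$, and each term changes by at most $Ca/t$ when $\theta$ is replaced by $\alpha_i$ with $i\in I$. So $P(t)+1\ge Q(t)-C\lambda t^p\,a/t$. Since $Q=0$ on $(0,h]$, we conclude that
$$
P(t)-Q(t)\ge
\begin{cases}
\max\{0,\ c\lambda t^p-1\},& t\le h,\\[2pt]
-C\lambda t^p\min\{\sqrt{t/a},\ a/t\}-1,& t>h .
\end{cases}
$$

Put $t_0=\lambda^{-1/p}\le n^{-1/p}$. If $h\le t_0$ we are done, so let $h>t_0$. The factor $(h/t)^{\tau-p}$ is at least $1$ for $t\le h$ and at most $1$ for $t>h$. Therefore (\ref{eq:min}) implies
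$$
c\lambda\log\frac h{t_0}\le\int_{t_0}^\infty\frac{dt}{t^{p+1}}+C\lambda\int_0^\infty\min\{\sqrt{t/a},\ a/t\}\frac{dt}t=\frac\lambda p+3C\lambda .
$$
Thus $h/t_0$ is bounded by a constant depending only on $d$.
\end{IEEEproof}

\subsection{Truncated least squares}

The following lemma and its proof are from \cite[Thm.~1]{MVZ}, where the method is credited to \cite{FW}. We write the proof so that it applies to any choice of minimizer.

\begin{lemma}\label{lem:loo}
Let $\mathcal H$ be a linear space of bounded measurable functions with dimension at most $N$. Let $f_{\mathbf z}\in\mathcal H$ be a measurably chosen least squares fit to $m$ independent samples from $\rho$, where $|y|\le M$. Then
$$
\mathbf E\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le\inf_{v\in\mathcal H}\|v-f_\rho\|_\rho^2+\frac{8M^2N}{m+1}.
$$
\end{lemma}

\begin{IEEEproof}
Draw $m+1$ samples, with output vector $\mathbf y$, and let $f_i$ be the fit computed without the $i$-th sample. Let $\Pi$ be the orthogonal projection of $\R^{m+1}$ onto $\{(v(x_i))_i:v\in\mathcal H\}$. If $y_i$ is replaced by $f_i(x_i)$, then $f_i$ is a least squares fit to all $m+1$ samples, and its $i$-th residual is zero. By linearity,
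$$
(\mathbf y-\Pi\mathbf y)_i=(1-\Pi_{ii})(y_i-f_i(x_i)).
$$
The error $e_i=|y_i-\pi_Mf_i(x_i)|$ is at most $\min\{|y_i-f_i(x_i)|,2M\}$. Since $\Pi_{ii}\ge0$ and $1\le(1-\Pi_{ii})^2+2\Pi_{ii}$, every $v\in\mathcal H$ satisfies
$$
\sum_ie_i^2\le|\mathbf y-\Pi\mathbf y|^2+8M^2\operatorname{tr}\Pi\le\sum_i(y_i-v(x_i))^2+8M^2N .
$$
Each $f_i$ has the law of $f_{\mathbf z}$ and is independent of $(x_i,y_i)$. Take expectations, divide by $m+1$, and subtract $\mathbf E(y-f_\rho(x))^2$ from both sides.
\end{IEEEproof}

\subsection{Proof of Theorem 1}

\emph{Upper bound.} By Proposition \ref{prop:cover} and $n\ge c_0^{-1}\ell^{d-1}$, Proposition \ref{prop:approx} applies with $A$ depending only on $d$ and $c_0$. Lemma \ref{lem:loo}, with $N=n\ell\le c_0\ell^d$, then gives
$$
\mathbf E\|\pi_Mf_{\mathbf z}-f_\rho\|_\rho^2\le CD^2\ell^{-2r}+8M^2c_0\frac{\ell^d}m\le C_2D^2m^{-\frac{2r}{2r+d}} .
$$
Here we used $D\ge1$ and $\frac12m^{1/(2r+d)}\le\ell\le m^{1/(2r+d)}$.

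\emph{Lower bound.} This is Assouad's standard argument \cite[Chap.~2]{Tsy}, written out for bounded outputs. Fix a marginal $\rho_X$ of distortion $D$ and a nonzero $\omega\in C_c^\infty((0,1)^d)$ with $0\le\omega\le1$. Put $\delta=m^{-1/(2r+d)}$ and $\kappa=c_1/D$, where $c_1>0$ is small in terms of $d,r$ and $M$. For $\zeta\in[0,1]^d$, consider
$$
\omega_\nu(x)=\kappa\delta^r\omega(x/\delta-\nu-\zeta),\qquad\nu\in\mathbb Z^d,
$$
keeping only those whose supports meet $\B$. There are at most $(3/\delta)^d$ of them, and their supports are disjoint. The mean of $\sum_\nu\|\omega_\nu\|_\rho^2$ over $\zeta$ is $\kappa^2\delta^{2r}\|\omega\|_0^2$. Fix $\zeta$ for which the sum is at least this large.

For any choice of signs, $f=\sum_\nu\pm\omega_\nu$ satisfies $\|f\|_0\le C\kappa\delta^r$ and $\|f\|_d\le C\kappa\delta^{r-d}$. H\"older's inequality gives $\|f\|_r\le C\kappa$. For small $c_1$ we thus have $f\in W_2^r$ and $|f|\le M/2$. Let $y=\pm M$ with conditional probabilities $(1\pm f(x)/M)/2$, so that $f_\rho=f$.

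Consider two sign patterns that differ only at $\nu$. For small $c_1$, the $\chi^2$ divergence between their laws is at most
$$
6M^{-2}\|\omega_\nu\|_\rho^2\le6M^{-2}c_1^2\delta^{2r+d}\le\frac1{2m}.
$$
For $m$ samples it is at most $(1+\frac1{2m})^m-1<1$, so the total variation distance is at most $1/2$. The squared $L^2(\rho_X)$ errors of any function against the two targets, on the support of $\omega_\nu$, add up to at least $2\|\omega_\nu\|_\rho^2$. The two expected errors of any estimator on that support therefore add up to at least $\|\omega_\nu\|_\rho^2$. Averaging over all patterns and summing over $\nu$, we find a pattern with expected error at least
$$
\frac12\sum_\nu\|\omega_\nu\|_\rho^2\ge cD^{-2}m^{-\frac{2r}{2r+d}} .
$$
This is the lower bound for a fixed marginal. The uniform marginal is always admissible in (\ref{eq:main}), and its distortion depends only on $d$. The lower bound in (\ref{eq:main}) follows, and Theorem \ref{thm} is proved. \hfill$\blacksquare$

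\end{document}
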